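# The Run-Time Cost of Verifying Monotonicity with Universal Contracts over One, Two and Three Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational contract specifies several procedure calls at once. Blatter, Kosmatov, Prevosto and Le Gall verify such contracts modularly, by unfolding all the calls together, each on its own memory. We determine what the number of calls, or *arity*, is worth when the programmer is free to choose any implementation. We consider monotonicity properties, contracts that are Boolean combinations of universal formulas, and verification conditions derived in first-order logic from true arithmetic and true universal facts about single calls. The *cost* of a verified implementation bounds its running time, ghost code included, and the numbers that it stores or that its proof reads.

In this setting the arity hierarchy has exactly three levels. Unary contracts yield monotone circuits of constant depth. Binary contracts of cost $N$ yield monotone circuits of size $N^{O(\log N)}$. This bound is optimal, and monotone circuits conversely yield binary contracts. Hence every implementation of the perfect matching test whose monotonicity is verified with binary contracts has exponential cost. The same holds for the soundness of a resolution proof checker, yet this property of two runs has a proof of polynomial cost with one contract over three calls. Finally, three calls simulate any number of calls with polynomial overhead. The lower bounds need no complexity-theoretic assumption.

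## 1 Introduction

In modular deductive verification, a procedure is checked once against its contract, and its callers rely on that contract alone. Many requirements, however, compare several executions. Monotonicity, non-interference and program equivalence are such *relational properties* [5].

Blatter et al. [7], building on [6], verify them with an ordinary verification condition generator. Their *relational contracts* may mention any number of calls. To verify a contract, one unfolds the bodies of all its calls once, each on its own memory, and assumes all contracts for the calls that these bodies make. No product program [3] is built.

*Motivation.* This design raises two questions. How much of the power of product programs can be obtained while the runs stay separate? And is it ever necessary to relate more calls than the property itself mentions?

A negative answer to such questions usually consists of one program that a method cannot verify. That leaves the user a way out: rewrite the program, unroll it, or add ghost code. We ask instead whether *any efficient implementation* of a specification can be verified.

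**Example 1 (three monotonicity properties).**

- **Maj.** Setting more bits to 1 cannot destroy a majority of ones.
- **Match.** Adding edges to a bipartite graph cannot destroy the existence of a perfect matching.
- **Res.** One run checks a resolution refutation of a clause set $F_1$. Another checks that an assignment satisfies a clause set $F_2$. If $F_1\subseteq F_2$, the two checks cannot both succeed.

Each property relates two runs of polynomial-time programs. ∎

*Approach.* Since each run has its own memory, the runs interact in a proof only through the contracts. We therefore view them as the two players of a communication game, whose strategies are monotone circuits.

We work under three restrictions, made precise in Section 3:

1. Contracts are Boolean combinations of universal formulas. This includes every implication between a universal precondition and a universal postcondition.
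2. Verification conditions must be derivable in first-order logic. True arithmetic and all true universal facts about a single call may be used for free.
3. The cost bounds the running time, including ghost code, and the numbers that the program stores or the proof reads.

*Contributions.* Under these restrictions we prove the following results for monotonicity properties.

- A proof of cost $N$ with unary contracts yields a constant-depth monotone circuit of size $N^{O(1)}$ (Theorem 1).
- A proof of cost $N$ with binary contracts yields a monotone circuit of size $N^{O(\log N)}$ (Theorem 2). There is a converse (Theorem 3), and the bound is optimal (Proposition 1).
- A proof of any arity, with a constructible cost bound, becomes a proof with a single ternary contract at polynomial overhead (Theorem 4). The only change to the program is a prefix that counts and has no effect.
- Both remaining gaps are exponential, whatever the implementation (Theorem 5).

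The table shows the least cost of a verified implementation. "Exponential" means at least $2^{n^{\Omega(1)}}$.

| | arity 1 | arity 2 | arity 3 or more |
|---|---|---|---|
| Maj | exponential | polynomial | polynomial |
| Res | exponential | exponential | polynomial |
| Match | exponential | exponential | open |

*Outline.* Section 2 presents the language and the specifications, and Section 3 defines proofs and their cost. Section 4 extracts circuits from proofs. Section 5 builds proofs of arity two and three, and Section 6 separates the levels. Related work is discussed in Section 7, and Section 8 concludes.

## 2 The Considered Language and Specifications

### 2.1 Commands and Calls

We use the deterministic language of [7]. A state maps addresses in $\mathbb N$ to values in $\mathbb N$. Expressions use $+$, $\times$, truncated subtraction, comparisons and dereferencing. Commands are built from skip, direct and indirect assignments, sequences, conditionals and calls to procedures without parameters.

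Loops are written as tail-recursive procedures, so loop invariants become contracts. A body then executes each of its *call sites* at most once, and the number of calls measures the running time up to a constant factor.

A *call* of a procedure is a terminating execution of its body from some state. If a call $a$ executes site $s$, the resulting *sub-call* is denoted $a\cdot s$. Thus a call is the root of a finite tree of calls, whose size is denoted $|a|$.

A *program* has finitely many procedures, among them $\mathit{main}_1$ and $\mathit{main}_2$, which no body calls. A call of $\mathit{main}_j$ is a *run $j$*.

### 2.2 Specifications and Separators

**Definition 1 (Specification).** A specification gives, for each size $n$ and each $j\in\{1,2\}$, a set $A_j(n)$ of *admissible* states, each with a required result in $\{0,1\}$. In these states:

- cell 0 holds $n$;
- cells 1 to 9, called *registers*, hold 0;
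- the next $n$ cells hold the *public bits*;
- the remaining cells may hold a private input.

A program *implements* the specification if, from every state of $A_j(n)$, $\mathit{main}_j$ terminates with the required result in cell 1.

For a run 1 denoted $a$ and a run 2 denoted $b$, let $H$ say that both start in admissible states and that $n(a)=n(b)$. Write $\mathit{pub}(a,i)$ for the $i$-th public bit and $\mathit{res}(a)$ for the result. The property to be verified is $\mathrm{Mono}\triangleq(P\Rightarrow Q)$, where

$$P\triangleq\forall i.\ H\wedge\big(i<n(a)\Rightarrow \mathit{pub}(a,i)\le \mathit{pub}(b,i)\big),\qquad Q\triangleq \mathit{res}(a)\le \mathit{res}(b).$$

If both runs compute the same function of the public bits, Mono says that this function is monotone.

A *monotone circuit* consists of inputs, constants, and AND and OR gates. Its size is its number of nodes. Gates have two arguments, except in circuits of constant depth.

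**Definition 2 (Separator).** A separator for size $n$ is a monotone circuit over the public bits that outputs 1 on every state of $A_1(n)$ with required result 1, and 0 on every state of $A_2(n)$ with required result 0.

Separators depend on the specification only.

## 3 Relational Proofs and Their Cost

### 3.1 Contracts and Verification Conditions

The logic has a symbol for every function and relation on $\mathbb N$. It accesses calls through *observers*. An observer is an arbitrary function $o(a,\bar\imath)\in\mathbb N$ of one call $a$ and a fixed number of arguments in $\mathbb N$.

Reading a cell of the initial, final or an intermediate state is an observer. So is a user-defined logic function of one state, even a non-computable one. Admissibility, $n$, $\mathit{pub}$ and $\mathit{res}$ are observers, as is the *flag* $\mathit{exec}_s(a)$, which tells whether $a$ executes site $s$.

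**Definition 3 (Contract).** A contract of arity $m$ for procedures $f_1,\dots,f_m$ is a Boolean combination $K(a_1,\dots,a_m)$ of *universal sentences* $\forall\bar\imath.\,\theta$. Here $\theta$ is quantifier-free, its observers are applied to $a_1,\dots,a_m$, and $\bar\imath$ may be empty. The contract is *valid* if it holds whenever each $a_k$ is a call of $f_k$.

In particular, Mono is a contract for $\mathit{main}_1,\mathit{main}_2$.

**Definition 4 (Verification Condition).** Fix a finite set of contracts. The verification condition (VC) of $K(a_1,\dots,a_m)$ states that $K$ follows from the hypotheses

$$\bigwedge_{l=1}^{m'}\mathit{exec}_{s_l}(a_{k_l})\ \Rightarrow\ K'(a_{k_1}\cdot s_1,\dots,a_{k_{m'}}\cdot s_{m'}).$$

There is one hypothesis for each contract $K'$ and each sequence of sites in the bodies of $f_1,\dots,f_m$ that call the procedures of $K'$. Sites may be repeated.

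In a VC, each $o(a_k,\cdot)$ and each $o(a_k\cdot s,\cdot)$ is a separate uninterpreted function symbol. The behavior of the bodies enters through facts. A *fact* about a procedure $f$ is a universal sentence, with observers applied to $a$ and to its sub-calls $a\cdot s$, that holds for every call $a$ of $f$. By convention, $o(a\cdot s,\bar\imath)=0$ if $s$ is not executed.

A formula is *derivable* if it follows in first-order logic from true universal sentences of arithmetic and from facts about the individual $a_k$. Since the arithmetic contains its own Skolem functions, all its true sentences are derivable.

**Definition 5 (Proof and Cost).** A *proof* for a program consists of finitely many observers and finitely many contracts, including Mono, such that every VC is derivable using these observers. It has *arity $k$* if all contracts other than Mono have arity at most $k$.

A program has *cost* $N=N(n)\ge\max(n,2)$ if each admissible run of size $n$ contains at most $N$ calls, and its nonzero cells always have addresses and contents below $N$. A proof has cost $N$ if, in addition, on the calls of these runs each of its observers has values below $N$ and vanishes when an argument is at least $N$.

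This is the rule of [7], with the hypothesis on tracked calls instantiated at the call sites. The part of the generated formula that describes a body is a fact, once equalities of states are written cell by cell. Preconditions of callees are treated as guards, which only removes obligations.

Some limit on derivability is unavoidable: if VCs only had to be true, Mono would be its own proof. A limit on numbers is also needed. Otherwise an observer could pack the whole input into one number and turn Mono into a true sentence of arithmetic.

### 3.2 Soundness and Instantiation

**Lemma 1 (Soundness).** All contracts of a proof are valid.

*Proof.* Use induction on the greatest height of the calls $a_1,\dots,a_m$. Facts and arithmetic are true, so the VC is true. Its hypotheses hold by induction. ∎

A *falsifying assignment* for a VC gives truth values to its flags, to the universal sentences of its conclusion, and to those of its *active* hypotheses, meaning the ones whose flags are all true. It must make the active hypotheses true and the conclusion false.

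**Lemma 2 (Finite Instantiation).** For each falsifying assignment of a derivable VC there is a finite set $\Gamma$ of ground sentences with two properties.

1. Each member is an instance of a fact, an instance of a sentence assigned true, the assigned value of a flag, or $\neg\theta(\bar c)$ for a sentence $\forall\bar\imath.\,\theta$ assigned false. Each such sentence has its own fresh constants $\bar c$.
2. Every interpretation over $\mathbb N$ of the observer symbols and the constants falsifies some member.

*Proof.* Take the facts, the true universal arithmetic, the values of the flags, the sentences assigned true, and the sentences $\neg\theta(\bar c)$. This set is universal. It has no model, since a model would falsify the VC. By Herbrand's theorem, finitely many of its ground instances have no model. Remove the instances of arithmetic, which hold under every interpretation over $\mathbb N$. ∎

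A proof has finitely many falsifying assignments. We fix one set $\Gamma$ for each, so their sizes are bounded by a constant.

## 4 From Proofs to Monotone Circuits

Fix a proof of cost $N$ for an implementation of a specification, and a size $n$. Constants hidden by $O(\cdot)$ depend only on the proof.

Let $X$ be the set of admissible runs 1 of size $n$ with result 1, and $Y$ the set of admissible runs 2 of size $n$ with result 0. We assume both are nonempty, since otherwise a constant is a separator.

### 4.1 Queries and Unary Contracts

Number the calls of each run in preorder, starting from 0. The *heavy* sub-call of a call is its first sub-call of greatest size. A *query* asks one of the two runs for one of the following:

- the procedure of call $p$, or the number of $p\cdot s$;
- the value $o(p,\bar\imath)$ of an observer of the proof, with all arguments below $N$;
- the number and size of the call reached from $p$ by taking the heavy sub-call $d$ times, with $d\le N$.

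Here $p<N$. A missing call gives the value "none", or 0 for an observer. An *answer* is a query together with a value. There are $N^{O(1)}$ possible answers.

A ground sentence about numbered calls is evaluated from the inside out, with one query for each occurrence of an observer. No query is needed when an argument is at least $N$. Thus an instance of a universal sentence of a contract is evaluated with at most $k_0$ queries, for a constant $k_0$, however large the instantiating numbers are. A set of answers *refutes* the sentence if it contains all the answers in the evaluation of some false instance.

**Theorem 1 (Unary Contracts).** A proof of arity 1 and cost $N$ yields separators of depth $O(1)$ and size $N^{O(1)}$.

*Proof.* Let one player hold $x\in X$ and another $y\in Y$. Consider the VC of Mono, each of whose hypotheses concerns a single run.

Each player announces the flags and the sub-call numbers of its root. For each universal sentence in its active hypotheses, it announces either that the sentence is true, or at most $k_0$ answers that refute it. In the second case both players take the least instance refuted by these answers.

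By Lemma 1, these truth values together with "$P$ true, $Q$ false" form a falsifying assignment. The players interpret the constants of its set $\Gamma$ by the chosen instances, and evaluate $\Gamma$ with $O(1)$ further queries. Some member is false, and it can only be an instance of $P$. The players have therefore found an $i$ with $\mathit{pub}(x,i)=1$ and $\mathit{pub}(y,i)=0$.

The tree of reachable transcripts has depth $O(1)$ and branching $N^{O(1)}$. As in [16], put OR at the moves of the first player, AND at those of the second, and input $i$ at a leaf with outcome $i$. By induction from the leaves, each node is 1 on the $x$ and 0 on the $y$ consistent with its transcript. The root is a separator. ∎

### 4.2 Live Records

**Theorem 2 (Binary Contracts).** A proof of arity 2 and cost $N$ yields separators of size $N^{O(\log N)}$.

The rest of this section proves Theorem 2. Two difficulties arise. The players cannot afford to evaluate a universal sentence that mentions both runs. They also cannot remember a chain of contract applications, which may have length $N$. We replace truth by a weaker notion, and then show that only $O(\log N)$ contract instances need to be examined.

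Let $B=\lceil C\log_2 N\rceil$, for a constant $C$ chosen at the end. A *record* $\rho$ is a set of at most $B$ answers. Let $X_\rho$ and $Y_\rho$ be the sets of runs that agree with its answers about run 1 and run 2, respectively. The pairs in $X_\rho\times Y_\rho$ *realize* $\rho$.

**Definition 6 (Won and Live Records).** The *won* records form the least family such that $\rho$ is won in each of these cases:

1. For some $i$, $\rho$ says that public bit $i$ is 1 in run 1 and 0 in run 2.
2. Some subset of $\rho$ is won.
3. For every $x\in X_\rho$ there is a won record $\rho\cup\tau$, where $\tau$ consists of answers about run 1 that are true in $x$.
4. The symmetric condition holds for $Y_\rho$ and run 2.

The other records are *live*.

**Lemma 3.** If the empty record is won, there is a separator of size $N^{O(B)}$.

*Proof.* Generate the won records one at a time. For each $\rho$, build a gate that is 1 on $X_\rho$ and 0 on $Y_\rho$.

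In case 1 take input $i$, and in case 2 reuse the gate of the subset. In case 3 take the OR of the gates of the records $\rho\cup\tau$. This is correct because the sets $X_{\rho\cup\tau}$ cover $X_\rho$, and $Y_{\rho\cup\tau}=Y_\rho$. In case 4 take the AND. An empty OR is 0 and an empty AND is 1.

There are $R=N^{O(B)}$ records, so $O(R^2)$ binary gates suffice. ∎

Assume from now on that the empty record is live. We derive a contradiction. Definition 6 gives two properties.

- **(L1)** Every subset of a live record is live.
- **(L2)** If $\rho$ is live, there is an $x\in X_\rho$ such that every record obtained by adding to $\rho$ answers true in $x$ is live. The same holds for some $y\in Y_\rho$.

In particular, a live record has a realization. If it has fewer than $B$ elements, we can *ask* any query, that is, add an answer to it and remain live. Below we assume that there is always room for the answers being added. We check this at the end.

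A live record *secures* a universal sentence if none of its live extensions refutes it. It *settles* a contract on given numbered calls if it secures or refutes each universal sentence of the contract. The *settled value* is computed by counting secured sentences as true and refuted ones as false. No sentence is both secured and refuted, and both states persist in live extensions.

**Lemma 4 (Settling).** Let $\rho$ be live.

(a) Any contract on given numbered calls is settled by some live extension of $\rho$ with $O(1)$ additional answers.

(b) Suppose $|\rho|\le B-k_0$ and $\rho$ settles a contract on calls of a single run. Suppose also that, in every realization, these are calls of the procedures required by the contract. Then the settled value is true.

*Proof.* (a) If a sentence is not secured, some live extension refutes it. By (L1) we can keep only $\rho$ and the at most $k_0$ answers of the refutation. Treat the sentences of the contract in turn.

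(b) Say the calls belong to run 1, and take $x$ from (L2). A refuted sentence is false in $x$. A secured sentence is true in $x$, since otherwise the answers for a false instance would give a live extension that refutes it. So the settled value is the truth value in $x$, which is true by Lemma 1. ∎

### 4.3 Descending in the Two Call Trees

A *pair* $\pi=(p,q)$ consists of a call number for run 1 and a call number for run 2. Suppose that a live record gives the procedures of both calls. The pair is *bad* if the record settles some contract on $(p,q)$ or $(q,p)$ as false. It is *good* if the record settles all such contracts as true. Only contracts for the recorded procedures are considered.

By Lemma 4(a), $O(1)$ answers suffice to classify a pair of existing calls. The classification persists in live extensions.

**Lemma 5 (Start).** Some live record of size $O(1)$ makes the pair of roots bad.

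*Proof.* A live record has a realization, in which $H$ holds. If it refuted $P$, it would fall under case 1 of Definition 6. Hence every live record secures $P$. Ask for the procedures and the results of the roots. The results are 1 and 0, so $Q$ is refuted. ∎

**Lemma 6 (Step).** If $(p,q)$ is bad, some live extension by $O(1)$ answers records a sub-call $p'$ of $p$ and a sub-call $q'$ of $q$ such that $(p',q')$ is bad.

*Proof.* Ask for the flags of $p$ and $q$, and for the numbers and procedures of their sub-calls. Take the VC of a contract settled as false on the pair, and settle all its active hypotheses.

Those that concern a single run are settled as true, by Lemma 4(b). Since the arity is 2, every other one concerns one sub-call of $p$ and one of $q$. If one of these is false, we are done.

Otherwise the settled values form a falsifying assignment. Interpret the constants of its set $\Gamma$ by the refuted instances. Ask the $O(1)$ queries that evaluate $\Gamma$, and take a realization of the resulting live record. In this realization:

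- the instances of facts are true, because $p$ and $q$ are actual calls of the right procedures;
- the values of the flags and the sentences $\neg\theta(\bar c)$ are true, because the record contains their evaluations;
- the instances of secured sentences are true, because otherwise the record would refute a secured sentence.

This contradicts Lemma 2. ∎

Applying Lemma 6 at every level could take $N$ steps and overflow the record. We search along heavy paths instead.

*Proof of Theorem 2.* Give a pair $\pi=(p,q)$ the *weight* $\mu(\pi)=|p|\cdot|q|$. Let $\pi^1$ be the pair of heavy sub-calls, or $\bot$ if $p$ or $q$ has no sub-call. Let $\pi^d$ be the $d$-th iterate, with $\bot^1=\bot$. We put $\mu(\bot)=0$ and count $\bot$ as good.

The weights of all pairs of sub-calls of $\pi$ sum to $(|p|-1)(|q|-1)$, and $\pi^1$ has the greatest of them. So every other pair $\chi$ of sub-calls satisfies

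$$\mu(\chi)\le\mu(\pi)-\mu(\pi^1)\qquad\text{and}\qquad\mu(\chi)\le\mu(\pi)/2.\tag{1}$$

A *bracket* for a live record is a bad pair $\pi$ with a number $e$, $1\le e\le N$, such that $\pi^e$ is good. We require that $\pi^e$ and the two weights be the same in all realizations of the record. The *gap* of the bracket is $\mu(\pi)-\mu(\pi^e)$. Both the gap and $\mu(\pi)$ are integers between 1 and $N^2$. Lemma 5 gives a first bracket, with $e=N$.

One *round* transforms a bracket as follows. Let $\lambda=(\mu(\pi)+\mu(\pi^e))/2$. By binary search, asking $O(\log N)$ queries, find a $d<e$ with

$$\mu(\pi^d)\ge\lambda>\mu(\pi^{d+1}).$$

Ask the four queries that describe $\pi^d$ and $\pi^{d+1}$. By (L1), discard the other answers added during the search. Then classify these two pairs. One of three cases applies.

- **$\pi^d$ is good.** Then $d\ge1$, and $(\pi,d)$ is a bracket with at most half the gap.
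- **$\pi^{d+1}$ is bad.** Then $d+1<e$, and $(\pi^{d+1},e-d-1)$ is a bracket with less than half the gap.
- **$\pi^d$ is bad and $\pi^{d+1}$ is good.** Lemma 6 gives a bad pair $\chi$ of sub-calls of $\pi^d$, necessarily different from $\pi^{d+1}$. Ask for its sizes and take the bracket $(\chi,N)$. By (1), applied to $\pi^d$ in any realization, the gap does not increase and $\mu(\chi)\le\mu(\pi)/2$.

In each round, neither the gap nor the weight of the bad pair increases, and one of them is at least halved. So at most $4\log_2N$ rounds can take place.

On the other hand, each round ends with an extension of its initial record by $O(1)$ answers, and it needs room for only $O(\log N)$ temporary answers. These constants do not depend on $C$. For $C$ large enough, there is room for more than $4\log_2N$ rounds, a contradiction.

Hence the empty record is won, and Lemma 3 gives the separator. ∎

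## 5 Building Proofs with Two and Three Calls

### 5.1 An Idle Prefix

Let $t$ and $v$ be two registers. A bound $M(n)\ge n$ is *constructible* if code of cost $M^{O(1)}$ computes it into $t$, changes only registers, and resets the other registers to 0. The bounds $n^c$ and $2^{\lceil\log_2 n\rceil^c}$ are constructible, and so is any polynomial in a constructible bound.

Given a program $\Pi$, let $\Pi[M]$ be obtained by adding the two fresh procedures of Fig. 1 and putting the prefix at the start of both main procedures.

```
leg:    if t > 0 { t := t-1; call leg; t := t+1 }
spine:  if t > 0 { t := t-1; call spine; v := t; call leg; t := t+1 }

prefix: t := M(n); call spine; v := t; call leg; t := 0; v := 0
```

**Fig. 1.** The idle prefix. A leg keeps in $v$ the value of $t$ at which it was started.

The two procedures make $O(M^2)$ calls, and the prefix restores every admissible state. So $\Pi[M]$ implements the same specification as $\Pi$. We write $t(a)$ and $v(a)$ for the values of the registers on entry to a call $a$.

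Observers of the runs of $\Pi$ can be *transferred* to the new calls. Let $a$ be a call of spine, leg or a main procedure of $\Pi[M]$, and clear the registers in its initial state. If the resulting state is admissible for run $j$, define $o^j(a,\bar\imath)$ as the value of $o$ on run $j$ of $\Pi$ from that state. In all other cases let it be 0. Observers of the sub-calls of a run are themselves observers of that run, so they transfer too.

The following statements are then facts:

- transferred observers have the same values on a call of spine or leg as on its sub-calls;
- on an admissible run of $\Pi[M]$, they have the same values as on its spine and leg sub-calls, and they give its size, public bits and result;
- each fact about $\mathit{main}_j$ in $\Pi$ holds for the transferred observers, under the guard of admissibility.

In the contracts below, formulas about the two runs are read through the transferred observers of the first and the last call of the contract.

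### 5.2 From Circuits to Binary Contracts

**Theorem 3 (Converse).** Let $\Pi$ be an implementation of cost $N$. If the specification has separators of size at most $M(n)$, with $M$ constructible, then $\Pi[M]$ has a proof of arity 2 and cost $(N+M)^{O(1)}$.

*Proof.* Number the nodes of each separator topologically. The kind of node $g$ and the numbers of its arguments are arithmetic functions of $n$ and $g$. Let the observer $\mathit{val}(a,g)$ give the value of node $g$ on the public bits, and 0 if there is no such node. For two calls $a,c$ of spine, take the contract

$$P\wedge t(a)=t(c)\ \Rightarrow\ \forall g<t(a).\ \mathit{val}(a,g)\le \mathit{val}(c,g).$$

Its VC is trivial for $t=0$. For $t>0$, the hypothesis on the two spine sub-calls covers the nodes below $t-1$. Node $t-1$ is missing, a constant, a public bit, or the minimum or maximum of two earlier nodes. In each case the inequality follows, using $P$ for a public bit.

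In the VC of Mono, the contract at $t=M$ gives the inequality at the output node. It is a fact that this node is 1 when an admissible run 1 has result 1. It is also a fact that it is 0 when an admissible run 2 has result 0. Hence $Q$ holds. ∎

**Corollary 1.** Suppose a specification has an implementation of polynomial cost. Then some implementation has a proof of arity 2 and quasi-polynomial cost if and only if the specification has separators of quasi-polynomial size.

*Proof.* Combine Theorems 2 and 3. ∎

### 5.3 Ternary Contracts

Section 4.3 relies on the fact that pairs of calls form a tree. A third call can carry an index from one level to the next and be exchanged for another call along the way. This permits induction over an acyclic graph.

**Definition 7 (Indexed Induction).** An indexed induction for $\Pi$ consists of a constructible bound $M$, finitely many terms $u_i(v)$, and a Boolean combination $J(v)$ of universal formulas with parameter $v$. Their observers are applied to the two runs. Put

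$$\mathit{Pred}(v,t)\triangleq\bigwedge_i\big(u_i(v)<t\Rightarrow J(u_i(v))\big).$$

The following must be derivable:

- **(I1)** $H\wedge v<M\wedge \mathit{Pred}(v,v)\Rightarrow J(v)$;
- **(I2)** $H\wedge \mathit{Pred}(M,M)\Rightarrow\mathrm{Mono}$.

Its cost is defined as for proofs.

The predecessors $u_i(v)$ may depend on both runs, so neither run needs to be able to compute them.

**Lemma 7.** If $\Pi$ has an indexed induction with bound $M$ and cost $N$, then $\Pi[M]$ has a proof of cost $(N+M)^{O(1)}$ whose only contract besides Mono has arity 3.

*Proof.* For calls $a$ of spine, $b$ of leg and $c$ of spine, take the contract

$$H\wedge t(a)=t(b)=t(c)\le M\ \Rightarrow\ \mathit{Pred}(v(b),t(a)).$$

Assume its premise, and write $t=t(a)$ and $v=v(b)$. For $t=0$ the conclusion is trivial.

Let $t>0$. Let $a'$ and $c'$ be the spine sub-calls of $a$ and $c$, let $b'$ be the sub-call of $b$, and let $b''$ be the leg sub-call of $a$. All four have counter $t-1$. Moreover $v(b')=v$ and $v(b'')=t-1$.

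The hypothesis on $(a',b',c')$ gives $\mathit{Pred}(v,t-1)$. The hypothesis on $(a',b'',c')$ gives $\mathit{Pred}(t-1,t-1)$, and hence $J(t-1)$ by (I1). Together they give $\mathit{Pred}(v,t)$.

In the VC of Mono, apply the contract to the spine and the leg called by run 1 and the spine called by run 2. This gives $\mathit{Pred}(M,M)$ under $H$, and (I2) concludes. If $H$ fails, Mono holds trivially.

The new observers are $t$, $v$, the flags and the transferred observers, so the cost is as stated. ∎

**Theorem 4 (Collapse at Three Calls).** If $\Pi$ has a proof of any arity with constructible cost $N$, then, for some $M=N^{O(1)}$, the program $\Pi[M]$ has a proof of arity 3 and cost $N^{O(1)}$.

*Proof.* We build an indexed induction. Let $k$ bound the arities of all contracts, including Mono.

An *item* is a contract $K$ together with, for each argument position $l$, a run $j_l\in\{1,2\}$ and a number $p_l<N$. There are $D=O(N^k)$ items. Enumerate them from 0, and give an item the code

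$$(N-\min_l p_l)\cdot D+(\text{its position in the enumeration}).$$

All codes are below $M=(N+1)D$. Coding and decoding are arithmetic functions with parameter $n$.

Introduce observers of a run that give the procedure of its call $p$, the number of $p\cdot s$, and the value $o(p,\bar\imath)$ of each original observer. With them, a quantifier-free formula says that $v$ is *proper*: it codes an item whose calls exist and belong to the procedures of its contract.

Let $J(v)$ say that, if $v$ is proper, its contract holds of its calls. This is a finite conjunction, over the contracts, of Boolean combinations of universal formulas. The run of each argument is selected by an if-then-else term.

For each hypothesis of each VC, take a term $u_i(v)$ that computes the code of the corresponding item on the sub-calls of the calls of $v$. Take one more term, the code of Mono on the two roots.

To derive (I1), let $v$ be proper with contract $K$, and consider an active hypothesis of the VC of $K$. Its code $u_i(v)$ is proper. In preorder, a sub-call has a larger number than its caller, so the minimum of the call numbers increases and $u_i(v)<v$. These statements follow from arithmetic and facts about the single runs. Thus $\mathit{Pred}(v,v)$ supplies all active hypotheses.

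Now replay the derivation of the VC of $K$, replacing each symbol $o(a_l,\cdot)$ or $o(a_l\cdot s,\cdot)$ by the corresponding term in the new observers. A fact about a procedure $f$ becomes an instance of a fact about a run: "if the run is admissible, then for every $p$ that is a call of $f$, the original fact holds of $p$". We obtain $J(v)$.

Condition (I2) follows from the last term, and Lemma 7 concludes. ∎

**Example 2 (data-dependent alignment).** Consider a product of two runs with constructible cost. At each step, a quantifier-free condition on both configurations selects at least one unfinished run to advance. Suppose the product has an invariant $I$ that is a Boolean combination of universal formulas, with derivable initiation, preservation and exit conditions.

Let $v$ code the numbers of steps that the two runs still have to make, ordered by their sum. Observers give the corresponding configurations. Let $J(v)$ say that, if these configurations exist and satisfy $I$, then $Q$ holds. Let $u_1(v)$ be the position selected next, and $u_2$ the initial position. Preservation and exit give (I1), and initiation gives (I2).

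By Lemma 7, one ternary contract replaces the product, and the two memories stay separate. ∎

## 6 Separation of the Three Levels

### 6.1 Soundness of a Resolution Checker

We now define the specification Res. Let $n$ be the number of clauses with one to three literals over $\nu$ variables. Other sizes have no admissible states. The public bits describe a set $F$ of such clauses.

The private input of run 1 is a table of at most $\nu$ lines, with polynomially bounded entries. A line holds a clause, as a bit vector, and a justification. The justification is either the number of a clause of $F$, or two earlier lines and a pivot. The required result is 1 exactly when the table is a correct resolution derivation from $F$ whose last line is empty.

The private input of run 2 is an assignment. The required result is 0 exactly when it satisfies $F$.

Straightforward checkers implement Res at polynomial cost, and Mono is the property of Example 1.

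**Lemma 8.** Some implementation of Res has a proof of arity 3 and polynomial cost.

*Proof.* Take any implementation of polynomial cost. Let $\mathit{len}$ be the number of lines in run 1, let $M=n$, and put

$$J(v)\triangleq P\wedge\neg Q\wedge v<\mathit{len}\ \Rightarrow\ \exists\ell.\ (\ell\text{ is in line }v\text{ of run 1})\wedge(\ell\text{ is true in run 2}).$$

Let $u_1(v)$ and $u_2(v)$ be the premises of line $v$, and let $u_3=\mathit{len}-1$. Under $P\wedge\neg Q$ both checks succeed. The postconditions of the two checkers are universal, so they are facts.

For (I1), suppose first that line $v$ is clause number $i$ of $F$. Public bit $i$ is 1 in run 1, hence in run 2 by $P$. So one of the at most three literals of this clause is true in run 2.

Suppose next that line $v$ is a resolvent. Both premises are earlier lines, so each has a true literal by $\mathit{Pred}(v,v)$. The pivot and its negation are not both true. Hence one of the two true literals belongs to line $v$.

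For (I2), the last line has no literal, so $J(\mathit{len}-1)$ excludes $P\wedge\neg Q$. Lemma 7 concludes. ∎

For the lower bound we use a lifting theorem. The *width* of an unsatisfiable CNF is the least $w$ such that it has a resolution refutation whose clauses have at most $w$ literals.

A *rectangle-dag* for a two-party search problem is an acyclic graph of out-degree at most 2 whose nodes carry products of sets of inputs. The root carries all input pairs. The product at an inner node is covered by those of its children, and all pairs at a leaf have a common solution.

**Lifting Theorem (Garg, Göös, Kamath and Sokolov [12]).** There is a constant $\delta$ with the following property. Let $G$ be an unsatisfiable CNF of width $w$ over $z_1,\dots,z_r$, and let $m=r^\delta$. Consider the problem of finding, given $\xi\in[m]^r$ and $\eta\in\{0,1\}^{r\times m}$, a clause of $G$ falsified by the assignment $z_i=\eta_{i,\xi_i}$. Every rectangle-dag for this problem has size $r^{\Omega(w)}$.

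**Lemma 9.** Let $G$ be a 3-CNF of width $w$ over $r$ variables. If $G$ has a refutation with at most $\nu$ lines and $r^{\delta+1}\le\nu$, then every separator for Res over $\nu$ variables has size $r^{\Omega(w)}$.

*Proof.* Name $rm$ of the $\nu$ variables $z_{i,j}$. Let $G_\xi$ be $G$ with each $z_i$ renamed to $z_{i,\xi_i}$. It has a refutation with at most $\nu$ lines, so a separator outputs 1 on it.

Extend $\eta$ by zeros to an assignment of all $\nu$ variables. Let $F_\eta$ be the set of all clauses with one to three literals that it satisfies. A separator outputs 0 on $F_\eta$.

Attach to each node $g$ of the separator the product

$$\{\xi: g(G_\xi)=1\}\times\{\eta: g(F_\eta)=0\}.$$

The output carries all pairs. The product at an AND or OR gate is covered by those of its arguments, and a constant carries the empty product.

At the input node for a clause $E$, we have $E\in G_\xi$ and $\eta$ falsifies $E$. Erasing the second indices in $E$ gives a common solution. The separator is thus a rectangle-dag, and the Lifting Theorem applies. ∎

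### 6.2 The Arity Hierarchy

Let Maj be the specification in which both runs compute the majority of the public bits. In Match, both runs decide whether the bipartite graph whose adjacency matrix is given by the public bits has a perfect matching. Neither has private input. Bounds below refer to the sizes that have admissible states.

**Theorem 5 (Three Levels).** For proofs and costs as in Definition 5:

1. Every proof of arity 1, for every implementation of Maj, has cost $2^{n^{\Omega(1)}}$. Some implementation has a proof of arity 2 and polynomial cost.
2. Every proof of arity 2, for every implementation of Res, has cost $2^{n^{\Omega(1)}}$. Some implementation has a proof of arity 3 and polynomial cost.
3. Every proof of arity 2, for every implementation of Match, has cost $2^{n^{\Omega(1)}}$.
4. If a specification has an implementation with a proof of polynomial cost and any arity, it has one with a proof of polynomial cost and arity 3.

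*Proof.* (1) At each constant depth, majority requires circuits of size $2^{n^{\Omega(1)}}$ [14], so Theorem 1 gives the lower bound. Sorting networks are monotone circuits of polynomial size for majority, so Theorem 3 gives the upper bound.

(2) Bonet and Galesi [8] give 3-CNFs over $r$ variables with refutations of $r^{O(1)}$ lines and width $\Omega(\sqrt r)$. Apply Lemma 9 with $r=\nu^{\Omega(1)}$. Since $n=\Theta(\nu^3)$, separators have size $2^{n^{\Omega(1)}}$. Theorem 2 then gives $\log^2N\ge n^{\Omega(1)}$. The upper bound is Lemma 8.

(3) A separator computes the matching function. With $\nu$ vertices on each side, it has size at least $2^{\nu^{1/3-o(1)}}$ by [10, Theorem 1]. Apply Theorem 2.

(4) This is Theorem 4, with a polynomial as the cost bound. ∎

Finally, the quasi-polynomial loss in Theorem 2 cannot be avoided.

**Proposition 1 (Optimality).** Some specification has an implementation with a proof of arity 2 and polynomial cost, although its separators have size $n^{\Omega(\log n)}$.

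*Proof.* Modify Res so that a correct table must be tree-like. Every line but the last is used exactly once as a premise, and records the line that uses it.

There are 3-CNFs with $\Theta(\log r)$ variables and width $\Omega(\log r)$ [4]. Exhaustive search gives them tree-like refutations with $r^{O(1)}$ lines. Regard them as formulas over $r$ variables. The proof of Lemma 9 applies unchanged and gives the lower bound.

For the proof of arity 2, let run 1 check its table and clear its work space. If the table is correct, it sets $v$ to the last line and calls a procedure walk. On a resolvent, walk calls itself on both premises and restores $v$ through the recorded links. It makes one call per line and changes only registers. Let run 2 start by calling leg with $t=n$ and clearing $t$.

Transfer the observers as in Section 5.1. For a call $a$ of walk and a call $b$ of leg, take the contract $v(a)\le t(b)\Rightarrow J(v(a))$, with $J$ from Lemma 8.

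If line $v(a)$ is a resolvent of a correct table, then $t(b)\ge v(a)\ge1$. So $b$ has a sub-call, whose counter is at least the number of either premise. The hypotheses therefore give $J$ for both premises. The VC of the contract and that of Mono now follow as in Lemma 8. ∎

## 7 Related Work

*Relational Property Verification.* The proof rule studied here is due to Blatter et al. [6, 7], who prove it sound in Coq. They leave for future work the replacement of product programs by relational annotations. Theorem 5 shows that their contracts over more than two calls matter even for properties of two runs. Example 2 shows that such contracts, with an idle prefix, cover quantifier-free data-dependent alignments. Contracts over two calls appear earlier as mutual summaries [15].

Incompleteness caused by a weak assertion language goes back to Wand [23]. Shemer et al. [20] show on particular programs that the choice of alignment decides whether a simple invariant exists. Nagasamudram, Banerjee and Naumann [18] obtain alignment completeness for iterative programs with the help of program rewriting. Cheng and Farzan [11] construct families of products for recursive programs. These results concern given programs. To our knowledge, lower bounds for relational contracts that hold for all implementations of a specification are new.

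*Interpolation and Monotone Circuits.* The link between communication and monotone circuits is due to Karchmer and Wigderson [16]. Its version for circuit size, which underlies Lemma 3, is due to Razborov [19]; see also [17, 22].

The closest precedent for Theorem 2 is Razborov's interpolation theorem for a fragment of bounded arithmetic [19]. There, too, statements about either party alone are unrestricted. The idea of absorbing few existential questions into a local search comes from that work and from [9]. Live records adapt the width game of [2], and heavy paths come from [21].

Atserias and Bonet [1] showed that the soundness of resolution has short proofs with 2-DNF formulas and requires superpolynomial monotone interpolants. Section 6.1 follows their choice of example, with the lower bound supplied by [8, 12]. Lifting is applied to statements about refutations in [13].

The circuit lower bounds that we use all come from this literature. Our contribution is to show that binary contracts, at any recursion depth, are subject to them, and that a third call both escapes them and subsumes all further calls.

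## 8 Conclusion

For monotonicity properties, Boolean combinations of universal contracts and first-order derivations, arity matters exactly twice. Two calls are exponentially stronger than one, and correspond to monotone circuits up to a quasi-polynomial. Three calls are exponentially stronger than two. Further calls save at most a polynomial.

The lower bounds do not cover contracts with quantifier alternation across the runs, or relational lemmas proved outside the rule. They count ghost code and large numbers in the cost. The upper bounds take facts about single calls for granted, and Theorem 3 uses arithmetic symbols that describe the circuits. The proofs have not been mechanized.

We have no superpolynomial lower bound for arity 3. In particular, we do not know whether Match has a verified implementation of polynomial cost. By Theorem 4, the answer for three calls is the answer for every number of calls.
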